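# Strategyproof Kidney Exchange with Immunosuppressants

Claude

*Autonomous unpublished manuscript*

## Abstract

Immunosuppressants let a kidney exchange perform more transplants, but a patient can refuse them in the hope of receiving a compatible kidney instead. We study how many transplants must be given up to remove this incentive. Compatibility is public, each patient only reports whether she consents to treatment, consent is binding, and exchange cycles may have any length. A randomized mechanism is strategyproof if consenting never lowers a patient's chance of a compatible kidney.

Our main result concerns the Silver Bullet model, in which a treated patient can take any kidney. For $n$ pairs and any budget of suppressants, we give a polynomial-time strategyproof mechanism whose expected number of transplants is within a factor $O(\log^2 n)$ of the optimum. A factor $\Omega(\log n)$ is unavoidable, and this is tight for acyclic compatibility graphs. In the general model, where some kidneys remain incompatible, the best worst-case factor is $2^{\Theta(n)}$ under a budget. Even with unlimited suppressants it is at least $n^{1-\epsilon}$, for every fixed $\epsilon>0$ and large $n$.

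## 1 Introduction

Treatment with immunosuppressants (suppressants, for short) allows a recipient to accept a kidney that she would otherwise reject. In an exchange, treating one recipient can release a long sequence of compatible transplants for others. The treated recipient bears the side effects, so she would rather be one of those others.

Aziz, Cseh, Dickerson, and McElfresh (2021) formalized this setting and set the goal of finding mechanisms with good computational, incentive, and monotonicity properties. Their results address computation. In particular, they maximize the number of transplants under a budget of suppressants in the Silver Bullet model. Such an algorithm must be told who can be treated, and a patient may profit from saying that she cannot. We ask what it costs to make consent a dominant strategy.

**Contributions.** Throughout, compatibility is public, consent is binding, and cycle lengths are unrestricted. Table 1 gives the best worst-case approximation ratio of a randomized strategyproof mechanism on $n$ pairs.

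| Model | Unlimited suppressants | Worst-case budget |
|---|---|---|
| Baseline (no half-compatibility) | $1$ | $1$ |
| Silver Bullet, acyclic compatibility graph | $\Theta(\log n)$ | $\Theta(\log n)$ |
| Silver Bullet | $\Omega(\log n)$, $O(\log^2 n)$ | $\Omega(\log n)$, $O(\log^2 n)$ |
| General | at least $n^{1-\epsilon}$ | $2^{\Theta(n)}$ |

*Table 1: The cost of strategyproofness. The Silver Bullet mechanisms run in polynomial time. The lower bounds hold regardless of running time.*

The two models with suppressants are therefore far apart. In the general model with a budget, no strategyproof mechanism achieves even a subexponential ratio. In the Silver Bullet model, the loss is polylogarithmic.

The main difficulty is caused by cycles in the compatibility graph. Without them, recipients can be processed in an order in which nobody's report affects her own chance of a compatible kidney. With them, we use an equilibrium flow in which a consenting recipient supplies kidneys at a high level but attracts them at a lower one. We show that this offsets, up to a small error, the competition that her consent creates. A linear program then reduces the search for long chains to this flow problem.

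## 2 Related Work

Heo, Hong, and Chun (2020) introduced the Silver Bullet assumption and studied efficiency and monotonicity. Andersson and Kratz (2020) studied pairwise exchange when recipients prefer compatible to half-compatible donors. Delorme, Liu, and Manlove developed exact algorithms for budgeted exchange. Aziz et al. (2021) reduced budgeted optimization in the general model to budgeted matching; Du (2026) has since announced a deterministic algorithm for the closely related bipartite exact matching problem. We know of no earlier approximation bounds for mechanisms that must elicit consent.

When recipients are indifferent among acceptable kidneys, strategyproofness costs no transplants (Roth, Sönmez, and Ünver 2005; Hatfield 2005). Emek and Shpiro (2024) give efficient truthful approximations for bounded cycles, and lower bounds when agents prefer short cycles. We follow their convention that an agent can only withhold options. Krysta et al. (2014) study size against truthfulness in house allocation with ordinal preferences, where the loss is a constant. Incentives of hospitals, as in Ashlagi et al. (2015), are a separate problem.

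We borrow several ideas.

- Theorem 1 adapts the exponential prices of Awerbuch, Azar, and Plotkin (1993).
- Our equilibrium is a form of water-filling, related to the fair flows of Megiddo (1974). Comparing solutions of monotone network equations goes back at least to Rheinboldt (1970).
- We implement fractional solutions as lotteries, as do Lavi and Swamy (2011).
- We repair small incentive errors by mixing in a rule with strict incentives, in the spirit of Nissim, Smorodinsky, and Tennenholtz (2012).

## 3 Model and Concepts

There is a set $V$ of $n$ recipient-donor pairs. Each recipient $v$ partitions the donors into compatible donors $C_v$, half-compatible donors $H_v$, and incompatible donors $I_v$. Her own donor is not in $C_v$. Section 5.3 adds compatible pairs, altruistic donors, and recipients without a donor.

An *allocation* chooses a set of served pairs and permutes their donors so that each served recipient $v$ gets a donor from $C_v\cup H_v$. Thus a donor gives only if her recipient is served, which is the strong individual rationality of Aziz et al. (2021). We use their three models.

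1. **BM (Baseline model):** every $H_v$ is empty.
2. **SBM (Silver Bullet model):** every $I_v$ is empty.
3. **GM (General model):** there is no restriction.

Let $S\subseteq V$ be the set of recipients who consent to suppressants, and let $h\in\{1,\dots,n\}$ be the budget. The case $h=n$ is unlimited supply. An allocation is *feasible* if at most $h$ recipients get half-compatible kidneys and all of them belong to $S$. Let $\mathrm{OPT}$ be the largest number of transplants in a feasible allocation.

A *mechanism* maps the market, $h$, and $S$ to a lottery over feasible allocations. It has *ratio* $\alpha$ if its expected number of transplants is always at least $\mathrm{OPT}/\alpha$. Write $c_v(S)$ for the probability that $v$ gets a compatible kidney. The mechanism is *strategyproof* if

$$c_v(S)\ge c_v(S\setminus\{v\})\qquad\text{for all } S \text{ and all } v\in S. \tag{1}$$

A recipient who refuses gets a compatible kidney or nothing. So (1) says that consent stochastically dominates refusal for a recipient who ranks a compatible kidney first, a half-compatible kidney second, and no transplant last. Consent is binding, and a recipient who cannot undergo treatment cannot give it. In BM reports are irrelevant, so ratio $1$ is attainable.

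The *compatibility graph* $G$ has an arc $u\to v$ if the donor of $u$ is in $C_v$. Let $B$ be the largest number of vertices covered by disjoint cycles of $G$. This is the optimum without suppressants, and it can be computed by bipartite matching.

**Example 1.** Consider SBM with $h=2$ and arcs $1\to2$, $1\to3$, $2\to4$. If $S=\{1,2\}$, the only way to serve everyone treats recipients 1 and 2 and uses the arcs $1\to3$ and $2\to4$. If $S=\{1\}$, the unique optimum treats recipient 1 and uses $1\to2\to4$. Hence every optimal mechanism rewards recipient 2 for refusing.

## 4 A Flow-Based Approach

Sections 4 and 5 concern SBM.

### 4.1 Fractional plans

A *plan* assigns numbers $x_{uv}\ge0$ to the arcs of $G$ and $s_v\ge0$ to the vertices, with $s_v=0$ outside $S$, such that

$$\sum_w x_{vw}\le \hat c_v+s_v,\qquad\text{where } \hat c_v=\sum_u x_{uv}.$$

The *load* of $v$ is $\hat c_v+s_v$, and the *value* of the plan is the sum of the loads. Plans can be added and scaled. A path starting at $a\in S$ is a plan with $s_a=1$.

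**Lemma 1.** *A plan with all loads at most $1$ and $\sum_v s_v\le h$ can be converted in polynomial time into a lottery over feasible allocations. The expected number of transplants is the value of the plan. Recipient $v$ gets a compatible kidney with probability at least $\hat c_v$, with equality if $v\notin S$.*

*Proof.* Add a hub of capacity $h$, with arcs to all vertices of $S$ and from all vertices of $V$. Give every other vertex capacity $1$. The plan extends to a circulation in this network, so it is a convex combination of integral circulations.

An integral circulation consists of disjoint cycles of $G$ and at most $h$ paths starting in $S$. Give the kidney of the last donor of each path to its first recipient. In SBM this kidney is compatible or half-compatible. ∎

Conversely, delete the half-compatible transplants from a feasible allocation. What remains is a disjoint family of cycles of $G$ and at most $h$ paths starting in $S$.

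### 4.2 Acyclic markets

**Theorem 1.** *In SBM with acyclic $G$ and any budget, there is a polynomial-time strategyproof mechanism with ratio $4K$, where $K=1+\log_2(n+1)$.*

*Proof.* Start with prices $p_v=0$ and $\lambda=0$, and scan $S$ in a fixed topological order of $G$. For $a\in S$, find a path $P$ from $a$ maximizing $|P|-p(P)-\lambda$, where $|P|$ counts vertices. If the maximum is positive, buy $P$. Then replace $p_v$ by $2p_v+1$ for $v\in P$, and replace $\lambda$ by $(1+1/h)\lambda+|P|/h$.

All prices involved in a purchase are below $n$. Hence each vertex lies on at most $K$ bought paths. Each purchase multiplies $\lambda+1$ by at least $1+1/h$, so at most $hK$ paths are bought. Apply Lemma 1 to their sum divided by $K$. The quantity $\hat c_v$ depends only on reports of vertices before $v$, which gives (1).

Buying $P$ raises $p(V)+h\lambda$ by at most $3|P|$. At the final prices, a path of the optimum starting at $a$ has size at most its price, plus $\lambda$, plus the size of the path bought for $a$, if any. Summing shows that $\mathrm{OPT}$ is at most four times the total size of the bought paths. ∎

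### 4.3 Balanced flows

We now treat arbitrary graphs, but first only count how much flow reaches a sink.

Take a loopless directed network with $M$ nodes and a sink $t$ that has no outgoing arc. Parallel arcs are allowed. Some nodes are *candidates*, and each candidate has exactly one incoming and one outgoing arc. A subset of the candidates are *sources*. Fix an integer $N\ge100M$ and put

$$\rho=M/N,\qquad \varepsilon=1/N^2.$$

Each source $x$ draws an independent uniform *threshold* $\theta_x$ from $\{\frac12+\frac{i}{2N}:1\le i\le N\}$. Every other node has $\theta_x=0$. Given *levels* $\mu_x\in[0,1]$, define

$$s_x=(\theta_x-\mu_x)^+,\qquad \bar\mu_x=\mu_x+s_x=\max\{\mu_x,\theta_x\},$$

$$f_{xy}=\min\{\bar\mu_x,\;N(\bar\mu_x-\mu_y)^+\}.$$

Thus $x$ injects $s_x$ units, and arc $xy$ carries $f_{xy}$ units. A node attracts flow according to $\mu_x$ and emits it according to $\bar\mu_x$. The levels are *balanced* if, for every $x$,

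$$e_x:=s_x+\mathrm{in}(x)-\mathrm{out}(x)-\big(\varepsilon+h\,\mathbf 1[x=t]\big)\mu_x=0, \tag{2}$$

where $\mathrm{in}(x)$ and $\mathrm{out}(x)$ are the total flows entering and leaving $x$.

**Lemma 2.** *Balanced levels exist and are unique. They can be computed in time polynomial in $N$, $h$, and the size of the network. The total injection is at most $2h$, and nodes not reachable from a source have level $0$.*

*Proof.* Let $\Phi(\mu)=\mu+\gamma e(\mu)$, where $1/\gamma=N\cdot(\text{number of arcs})+h+2$. The function $e_x$ is nondecreasing in $\mu_y$ for $y\ne x$ and is $(1/\gamma)$-Lipschitz in $\mu_x$. So $\Phi$ is monotone. We have $e(\mathbf 1)\le0$. We also have $e(\mathbf 0)\ge0$, because a source has only one outgoing arc. Hence $\Phi$ maps $[0,1]^M$ to itself.

Arc flows cancel in $\sum_x e_x$. For $\mu\le\mu'$ this gives

$$\|\Phi(\mu')-\Phi(\mu)\|_1\le(1-\gamma\varepsilon)\|\mu'-\mu\|_1 .$$

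The inequality extends to any two points by passing to their coordinatewise minimum and maximum. So $\Phi$ has a unique fixed point, and polynomially many iterations give polynomially many correct bits. The fixed point is the unique solution of the linear equations and inequalities describing one linear piece of (2). It therefore has polynomial bit length and can be recovered by continued fractions.

Summing (2) over all nodes bounds the total injection by $h+\varepsilon M\le2h$. Summing it over the nodes not reachable from a source gives the last claim. ∎

Call $\tau$ a *gap* if no level lies in $(\tau-1/N,\tau)$. There are only $M$ levels, so every interval $[b-\rho,b]$ contains a gap. For a gap $\tau$ and an arc $xy$, the definition of $f$ gives two facts.

- **(G1)** If $\bar\mu_x\ge\tau>\mu_y$, then $f_{xy}=\bar\mu_x$.
- **(G2)** If $\mu_x<\tau\le\mu_y$ and $f_{xy}>0$, then $x$ is a source and $\bar\mu_x=\theta_x$.

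**Lemma 3.** *If there are $k$ arc-disjoint paths from distinct sources to $t$, then the balanced flow delivers at least $\min\{h,k\}/15$ to $t$.*

*Proof.* Assume $k\ge1$. Choose a gap $\tau\in[1/5,1/4]$ and let $A=\{x:\mu_x\ge\tau\}$. If $t\in A$, the flow into $t$ is at least $h/5$.

Otherwise, let $W$ be the set of sources outside $A$. Each $x\in W$ has $s_x\ge1/4$ and $\theta_x\le2s_x$. By (G2), at most $2s(W)$ units enter $A$. By (G1), every arc leaving $A$ carries at least $1/5$. So at most $5(s(A)+2s(W))$ arcs leave $A$.

Each of the $k$ paths starts in $W$ or uses one of these arcs. Hence

$$k\le 4s(W)+5s(A)+10s(W)\le14\sum_x s_x .$$

All but at most $\varepsilon M$ of the injection reaches $t$, and $k/14-\varepsilon M\ge k/15$. ∎

The next lemma is the core of the incentive analysis.

**Lemma 4.** *Let $v$ be a candidate that is not a source, and fix the thresholds of all sources. If $v$ is made a source, the expected flow on its incoming arc falls by at most $5\rho$.*

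*Proof.* Let $uv$ be the incoming arc. Unprimed symbols refer to the old balanced levels, and primed symbols to the new ones. Write $\theta$ for the new threshold of $v$, and put $c=f_{uv}$ and $c'=f'_{uv}$.

If $\theta\le\mu_v$, the old levels remain balanced and $c'=c$. The event $\mu_v<\theta\le\mu_v+2\rho$ has probability at most $4\rho$, and always $c\le1$. It therefore suffices to assume

$$\theta>\mu_v+2\rho\qquad\text{and}\qquad c'<c,$$

and to prove $c-c'\le\rho$. Note that $\mu'_v<\theta$, since otherwise the new levels would also solve the old system. Thus $\bar\mu'_v=\theta$ and $s'_v=\theta-\mu'_v$.

*Step 1: no level falls.* Let $A=\{x\ne v:\mu'_x<\mu_x\}$. Every node outside $A$, including $v$, has $\bar\mu'\ge\bar\mu$. So flows into $A$ do not fall. Flows out of $A$ do not rise; for the arc $uv$ this is our assumption. Injections in $A$ do not fall. If $A$ is nonempty, the subtracted level terms in (2) fall strictly, which contradicts the sum of (2) over $A$.

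So $A$ is empty. Now $\bar\mu'_u\ge\bar\mu_u$ and $c'<c$ force $\mu'_v>\mu_v$. Hence $\mu'\ge\mu$ and $\bar\mu'\ge\bar\mu$ everywhere.

*Step 2: we may assume that the old flow leads from $v$ to $t$.* Let $Q$ be the set of nodes reachable from $v$ by arcs with positive old flow, and suppose $t\notin Q$. No flow leaves $Q$. By (2), the flow into $Q$ plus the injection in $Q$ is at most $\varepsilon M$.

If $u\notin Q$, this gives $c\le\varepsilon M\le\rho$. If $u\in Q$, then $uv$ lies on a cycle of positive arcs within $Q$. Around this cycle, the positive differences $\bar\mu_x-\mu_y$ sum to the injections on it, which total at most $\varepsilon M$. Hence $c\le N\varepsilon M=\rho$.

In both cases we are done. So let $v=x_0,x_1,\dots,x_p=t$ be a simple path with positive old flow.

*Step 3: a cut.* Choose a gap $\tau\in[\theta-\rho,\theta]$ of the new levels. Put $U=\{x:\mu'_x\ge\tau\}$ and $U^+=U\cup\{v\}$.

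By (G1), each arc $xy$ leaving $U^+$ has $f'_{xy}-f_{xy}\ge\bar\mu'_x-\bar\mu_x\ge0$. By (G2) and Step 1, no arc entering $U^+$ gains flow, and $uv$ loses $c-c'$. Subtracting the two versions of (2) and summing over $U^+$ gives

$$\theta-\mu'_v\ \ge\ \Sigma+(c-c')\,\mathbf 1[u\notin U], \tag{3}$$

where

$$\Sigma=\sum_{x\in U\setminus\{v\}}(s_x-s'_x)+\sum_{xy\text{ leaving }U^+}(\bar\mu'_x-\bar\mu_x)+h(\mu'_t-\mu_t)\,\mathbf 1[t\in U].$$

Every term of $\Sigma$ is nonnegative.

*Step 4: $\Sigma\ge\tau-\mu_v$.* Let $x_0,\dots,x_j$ be the longest initial part of the path within $U^+$, and put $b_i=\min\{\bar\mu_{x_i},\tau\}$.

Take $1\le i\le j$ and write $x=x_i$. Since $\mu'_x\ge\max\{\mu_x,\tau\}$,

$$s_x-s'_x\ge\min\{\bar\mu_x,\tau\}-\min\{\mu_x,\tau\}\ge b_i-b_{i-1}.$$

The second inequality holds because the positive flow on $x_{i-1}x_i$ implies $\mu_x<\bar\mu_{x_{i-1}}$.

If $j<p$, the arc $x_jx_{j+1}$ contributes at least $\tau-b_j$ to $\Sigma$. If $j=p$, the sink term does. These contributions telescope to $\tau-b_0\ge\tau-\mu_v$.

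*Step 5: conclusion.* By (3) and Step 4,

$$\mu'_v\le\mu_v+\theta-\tau\le\mu_v+\rho<\tau .$$

If $u\in U$, then (G1) gives $c'=\bar\mu'_u\ge\bar\mu_u\ge c$, a contradiction. So $u\notin U$, and (3) yields

$$c-c'\le(\theta-\tau)-(\mu'_v-\mu_v)\le\rho. \qquad ∎$$

## 5 A Mechanism for the Silver Bullet Model

**Theorem 2.** *In SBM, with any compatibility graph and any budget, there is a polynomial-time strategyproof mechanism with ratio $O(\log^2 n)$.*

To use balanced flows, we must make each unit that reaches the sink worth many transplants. We do this by routing it into a long path chosen without looking at the reports.

### 5.1 Tails

Put $T=\lfloor\log_2 n\rfloor+2$. A *scale* is a power of two $\ell\ge1$ with $9T\ell<n$. There are at most $T$ scales. The *entry* of a walk is its first vertex, and its *body* consists of the subsequent vertices.

We use one published fact (Calinescu et al. 2007). Let $r$ be a matroid rank function and let $p$ lie in its independence polytope. If each element $i$ is sampled independently with probability $p_i$, the expected rank of the sample is at least $(1-1/e)\sum_i p_i$.

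**Lemma 5.** *For each scale $\ell$, one can compute from $G$ alone, in polynomial time, a family of simple paths called tails, together with sampling probabilities. Each tail has at least $\ell/2$ arcs. If the tails are sampled independently, then the following hold.*

1. *Each vertex lies in the bodies of at most $1/4$ sampled tails in expectation. Call it* free *if it lies in none.*
2. *Let $Z$ be the set of entries of $k$ disjoint paths, each with at least $9T\ell$ arcs. Let $\kappa$ be the largest number of disjoint paths from free vertices of $Z$ to entries of sampled tails, where single vertices count as paths. Then $\mathbb E[\kappa]\ge 3k/10-B/\ell$.*

*Proof.* Cut each walk $Q$ with $T\ell$ arcs into $T$ consecutive *segments* of $\ell$ arcs. Let $n_j(Q,v)$ count the occurrences of $v$ in the body of segment $j$. Solve

$$\max\sum_Q g(Q)\quad\text{subject to}\quad \sum_Q g(Q)\,n_j(Q,v)\le2^{j-1}\ \ \text{for all } j,v,\qquad g\ge0 .$$

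This can be written as a polynomial-size linear program for a flow through $T\ell+1$ copies of $V$. Flow decomposition gives an optimum of polynomial support.

Let $y_j(v)\ge0$ be an optimal dual solution. Every walk has price $\sum_{j,v}n_j(Q,v)y_j(v)\ge1$, with equality if $g(Q)>0$. The constraints with $j=1$ imply $\ell\sum_Q g(Q)\le n<2^{T-1}$. So all constraints with $j=T$ are slack, and $y_T=0$.

Give segment $j$ of $Q$ the weight $g(Q)/(4T\,2^{j-1})$. Counting multiplicities, each vertex lies in bodies of total weight at most $1/4$.

*A fractional linkage.* Send flow from $Z$ through $G$, with vertex capacities $1$. Let each segment absorb up to its weight at its entry. We claim that at least $7k/8$ units can be sent.

Consider a set $X\subseteq V$ of cut vertices, and let $A$ be the set reachable from $Z\setminus X$ in $G-X$. Let $w$ be the total weight of segments with entry in $A$. By the max-flow min-cut theorem, it suffices to show $|X|+w\ge7k/8$. We may assume $|X|<k$.

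At least $k-|X|$ of the given paths lie in $A$. Each contains $8T$ subpaths of $T\ell$ arcs, starting at offsets $0,\ell,\dots,(8T-1)\ell$. For fixed $j$, their $j$-th segments have disjoint bodies. Adding their dual constraints gives

$$\sum_{j<T}y_j(A)\ge8T(k-|X|).$$

On the other hand, complementary slackness gives

$$y_j(A)=\sum_Q \frac{g(Q)}{2^{j-1}}\sum_{v\in A}n_j(Q,v)\,y_j(v).$$

For $g(Q)>0$ the inner sum is at most $1$, and it vanishes unless the body of segment $j$ meets $A$. So the segments with $j<T$ whose bodies meet $A$ have total weight at least $2(k-|X|)$.

Those whose bodies also meet $X$ have total weight at most $|X|/4$. Each of the others ends in $A$, where the next segment of its walk begins with half its weight. Hence $2w+|X|/4\ge2(k-|X|)$. This gives $|X|+w\ge k-|X|/8\ge7k/8$, proving the claim.

*Removing cycles.* Decompose each segment into a simple path from its entry and some cycles. If the path has at least $\ell/2$ arcs, make it a tail whose probability is the weight of the segment. Otherwise discard it. Property 1 follows.

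The weighted cycles form a circulation with vertex loads at most $1/4$. By flow integrality, their total weighted length is at most $B/4$. So the discarded weight is at most $B/\ell$, and the tails can absorb at least $7k/8-B/\ell$ units.

*Sampling.* The sets of tails that can be linked from $Z$ by disjoint paths form a matroid, namely a gammoid. By flow integrality, the vector of absorbed amounts lies in its independence polytope. This vector is dominated by the sampling probabilities. The expected rank of the sample is therefore at least $(1-1/e)(7k/8-B/\ell)$.

Dropping the paths that start at non-free vertices loses at most $k/4$ in expectation. Finally, $\frac78(1-\frac1e)-\frac14>\frac3{10}$. ∎

### 5.2 The mechanism

For every scale $\ell$, sample tails by Lemma 5 and build the following network on $M=3n+1$ nodes.

- Each pair $v$ gives a path $v^-\to v\to v^+$.
- Each arc $u\to v$ of $G$ gives an arc $u^+\to v^-$.
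- Each sampled tail with entry $u$ gives an arc $u^+\to t$.
- The candidates are the middle nodes $v$ of the pairs that are free at this scale. The sources are the candidates in $S$.

Compute the balanced flow with $N=100Mn^3$, and turn it into a plan $\Pi_\ell$ as follows. Keep the injections $s_v$. Use the flow on $u^+\to v^-$ as $x_{uv}$, scaled down at each $v$ so that these flows sum to $f_{v^-v}$. Then continue the flow on each arc into $t$ along the corresponding tail. The balance equations (2) show that this is a plan.

Let $\Pi=\sum_\ell\Pi_\ell$, with one exception: if some vertex lies in more than $2T$ sampled bodies over all scales, set $\Pi=0$. This event does not depend on $S$. In either case, $\Pi$ has loads at most $2T+2T=4T$ and total injection at most $2hT$.

The mechanism runs one of four rules, each with probability $1/4$.

1. **Chains.** Apply Lemma 1 to $\Pi/(4T)$.
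2. **Cycles.** Use a fixed cycle packing of $G$ that covers $B$ vertices.
3. **Direct transplants.** Choose $h'=\min\{h,|S|\}$ consenting recipients uniformly at random. Give each her own donor's kidney.
4. **Reward.** Fix in advance a path from $a$ to $v$ for every $a\ne v$ for which one exists. Add up the paths with $a\in S$, each with coefficient $|S|/n^3$, and apply Lemma 1.

In Rule 4, the loads and the total injection are at most $1$. So all four rules return feasible allocations, and all run in polynomial time.

*Proof of Theorem 2.*

**Strategyproofness.** Compare $S$ with $S\setminus\{v\}$. Rule 2 ignores reports. Rule 3 gives nothing to a recipient who refuses. For Rules 1 and 4 it suffices, by Lemma 1, to compare $\hat c_v$.

Fix the sampled tails. At a scale where $v$ is not free, her report is ignored. At a scale where she is free, $\hat c_v=f_{v^-v}$. By Lemma 4, consent lowers its expectation by at most $5\rho$. So under Rule 1 she loses at most $5\rho<1/n^3$.

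Suppose $v$ is reachable in $G$ from $S\setminus\{v\}$. Under Rule 4, consent raises the coefficient of some path ending at $v$ by $1/n^3$ and lowers no coefficient. This covers the loss.

Suppose she is not reachable. At every scale where she is free, refusal gives $f_{v^-v}=0$ by Lemma 2. So Rule 1 causes no loss, and neither does Rule 4. In both cases (1) holds.

**Ratio.** Decompose an optimal allocation into cycles and at most $h'$ paths starting in $S$. Let $k_\ell\le h$ count the paths with at least $9T\ell$ arcs. A path either has at most $9T$ vertices, or has at most $18T\ell$ vertices for the largest scale $\ell$ at which it is counted. Hence

$$\mathrm{OPT}\le B+9Th'+18T\sum_\ell \ell k_\ell. \tag{4}$$

Apply Lemma 5 to the paths counted by $k_\ell$, and call the resulting variable $\kappa_\ell\le k_\ell$. By Lemma 3, at least $\kappa_\ell/15$ units enter the tails. So $\Pi_\ell$ has value at least $\ell\kappa_\ell/30$.

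The number of sampled bodies containing a given vertex is a sum of independent indicators with mean at most $T/4$. By the Chernoff bound, it exceeds $2T$ with probability at most $2^{-2T}$. Whenever a scale exists we have $n\ge5$, so the exceptional event has probability at most $n2^{-2T}\le1/20$.

Let $F$ be the expected number of transplants under Rule 1. Then

$$4TF\ \ge\ \sum_\ell\frac{\ell}{30}\Big(\frac{3k_\ell}{10}-\frac B\ell-\frac{k_\ell}{20}\Big)\ \ge\ \frac1{120}\sum_\ell \ell k_\ell-\frac{TB}{30}.$$

Substituting into (4) gives $\mathrm{OPT}=O(T^2)(F+B+h')$. The mechanism performs at least $(F+B+h')/4$ transplants in expectation. ∎

Under Rule 3, every consenting recipient is treated with positive probability. So for a recipient who ranks treatment below no transplant, false consent never stochastically dominates refusal.

### 5.3 Other participants

Theorem 2 extends to the other participants considered by Aziz et al. (2021), at a constant-factor loss. Here $n$ counts all participants.

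- **Compatible pairs.** Treat such a pair as a non-consenting pair without a loop, and perform its own transplant if it is left out. Its recipient always gets a compatible kidney. The optimum of the modified market is smaller by at most the number of these pairs, all of which are served.
- **Altruistic donors.** Pair each with a non-consenting dummy recipient who is compatible with every paired donor. Each served dummy's altruist gives to a real recipient, so at least half of the transplants are real.
- **Recipients without a donor.** They can only end chains. Ignoring them loses at most half the transplants, apart from direct donations by altruists. Cover those by mixing in two more rules. One uses a maximum compatible matching between altruists and these recipients. The other gives altruists' kidneys to as many consenting ones as the budget permits. Both rules satisfy (1).

## 6 Lower Bounds

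In this section, markets are padded to size $n$ with pairs that never consent and have no compatible donor.

### 6.1 The Silver Bullet model

**Theorem 3.** *In SBM, every strategyproof mechanism has ratio $\Omega(\log n)$. This holds even with unlimited suppressants and an acyclic compatibility graph in which each recipient has at most one compatible donor.*

*Proof.* We fix one market and choose $S$ at random.

*Random words.* Order the words $a\in\{0,1,2,\dots\}^D$ lexicographically, and let $|a|$ be the digit sum. A *$j$-block* is the set of all words with a given prefix of length $D-j$. For $j\ge1$, it is a sequence of $(j-1)$-blocks.

The unique $D$-block is active. Each active $j$-block with $j\ge1$ independently activates its first $i$ sub-blocks with probability $2^{-i}$, for $i\ge1$. Thus a word $a$ is active with probability $2^{-|a|}$, and these probabilities sum to $2^D$. The first word of an active block is always active.

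*The market.* Form a directed path, the *spine*, from the words with $|a|\le22D$ in lexicographic order. For each $j$-block with $j\ge1$ that meets the spine, insert a *junction* right after its last spine word. Junctions of smaller blocks come first. The number $W$ of spine vertices satisfies

$$W\le(D+1)\binom{23D}{D}\le2^{7D}.$$

From the junction of each $j$-block, start a *side path* with $2^jW$ new vertices. The market has $n_0\le2^{D+1}W^2\le2^{15D+1}$ pairs. Let $S$ be the set of active words on the spine.

The expected number of active words off the spine is

$$\eta\le2^{-11D}\Big(\sum_{d\ge0}2^{-d/2}\Big)^D\le2^{-9D}.$$

In particular, $n_0\eta\le W$.

*Shells.* Fix a spine word $a$ and condition on its being active. Its $j$-th *shell* consists of the words after $a$ that lie in its $j$-block but not in its $(j-1)$-block. Let $E_j$ be the event that this shell has no active word.

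The geometric distribution is memoryless. So the shells are independent of each other and of the words before $a$, and $\Pr[E_j]=1/2$. Let $S^j$ be $S$ with shells $1,\dots,j$ removed. Then $S^j$ is independent of $E_j$, and it has the law of $S$ conditioned on $E_1\cap\dots\cap E_j$.

Split the spine after $a$ into consecutive stretches $L_1,\dots,L_D$, where $L_j$ ends at the junction of the $j$-block of $a$. The words in $L_j$ are the spine words of shell $j$. Side paths leaving $L_j$ have at most $2^jW$ vertices. For a report $S'$, let $Y_j(S')$ be the expected number of compatible transplants from $L_j$ into side paths.

*The incentive constraint.* Let $\varphi_j$ be the probability that the first vertex of $L_j$ gets a compatible kidney under report $S^{j-1}$. Put $\varphi_{D+1}=0$.

Walk along $L_j$, removing each consenting vertex from the report when it is reached. By (1), removal does not raise that vertex's probability of a compatible kidney. A non-consenting pair donates only if it gets a compatible kidney. So its probability is at least that of the next spine vertex, plus its probability of giving into a side path.

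At the end of the walk the report is $S^j$. If $E_j$ holds, the report never changed. Hence

$$\varphi_j\ge\varphi_{j+1}+\mathbf 1[E_j]\,Y_j(S^j).$$

Summing over $j$ and taking expectations gives

$$\sum_{j=1}^D\mathbb E\big[Y_j(S^j)\mid a\text{ active}\big]\le2. \tag{5}$$

*The mechanism's transplants.* A side path contributes transplants only if its junction gives into it. Suppose all active words lie on the spine. Charge each junction to the last consenting word $a$ before it.

If the junction lies in $L_j$, then $E_1,\dots,E_j$ all hold. Otherwise the first word of one of those shells would be active and would lie between $a$ and the junction. These $j$ events jointly have probability $2^{-j}$. By (5), the expected number of transplants is at most

$$W+n_0\eta+\sum_{a\text{ on the spine}}2^{-|a|}\sum_j 2^jW\cdot2^{-j}\,\mathbb E[Y_j(S^j)\mid a\text{ active}]\ \le\ 3\cdot2^DW .$$

*The optimum.* For $a\in S$, let $J$ be the largest $j$ such that $E_1,\dots,E_j$ all hold. If $J\ge1$, start a path at $a$, follow $L_1,\dots,L_J$, and then take the side path at the end of $L_J$. These paths are disjoint, because none reaches the next consenting word.

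Since $\mathbb E[2^J\mathbf 1[J\ge1]]\ge D/2$,

$$\mathbb E[\mathrm{OPT}]\ge(2^D-\eta)WD/2\ge2^DWD/4 .$$

The ratio is therefore at least $D/12$. Take $D=\lfloor(\log_2n-1)/15\rfloor$. ∎

### 6.2 The general model

**Theorem 4.** *In GM with a budget, the best ratio of a strategyproof mechanism is $2^{\Theta(n)}$. More precisely, ratio $2^n$ is attainable, and for $n$ divisible by $6$ no ratio below $2^{n/6}$ is.*

*Proof.* For the upper bound, choose a uniformly random set $L\subseteq V$. Find a largest feasible allocation in which members of $L$ get only half-compatible kidneys and all others get only compatible ones. Break ties by a fixed order.

Members of $L$ never get a compatible kidney, and the reports of the others are irrelevant. So (1) holds. A fixed optimal allocation is allowed with probability at least $2^{-n}$.

For the lower bound, let $m$ be even. Take pairs $v_i,a_i,b_i$ for $i\in\mathbb Z_m$, and budget $h=3m/2$. The transplants

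$$v_{i-1}\to v_i,\qquad v_{i-1}\to a_i,\qquad a_i\to b_i$$

are half-compatible, and $b_i\to v_i$ is compatible. All others are incompatible. The recipients $a_i$ and $b_i$ always consent.

A nonempty allocation is a single cycle around the ring. Recipient $v_i$ gets a compatible kidney exactly when the cycle takes the detour through $a_i$ and $b_i$. The number of suppressants is $m$ plus the number of detours, so at most $m/2$ detours are possible.

Let $q(Y)$ be the probability of a nonempty allocation when exactly the $v_i$ with $i\in Y$ refuse. Every such allocation takes the detours in $Y$. By (1), it takes a detour $i\notin Y$ with probability at least $q(Y\cup\{i\})$. So for $|Y|=k<m/2$,

$$\sum_{i\notin Y}q(Y\cup\{i\})\le(m/2-k)\,q(Y).$$

Let $q_k$ be the average of $q$ over sets of size $k$. Then $(m-k)q_{k+1}\le(m/2-k)q_k$, so $q_{k+1}\le q_k/2$. Some $Y$ of size $m/2$ therefore has $q(Y)\le2^{-m/2}$. For this $Y$ there is exactly one nonempty feasible allocation, so the ratio is at least $2^{m/2}$. ∎

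**Theorem 5.** *Fix $\epsilon>0$. In GM with unlimited suppressants, every strategyproof mechanism has ratio at least $n^{1-\epsilon}$ for all sufficiently large $n$.*

*Proof.* Fix a depth $D$ and an even $m$. We build nested gadgets. Each has an input pair $v_0$ and $m$ pairs $v_1,\dots,v_m$ of its own, and the transplants $v_{i-1}\to v_i$ are compatible.

A gadget at depth $d<D$ also has $m$ children. Child $i$ has input $v_{i-1}$, and the donor of its last pair is half-compatible with $v_i$. The input of the top gadget, at depth $0$, is its own last pair. All other transplants are incompatible. There are at most $2m^{D+1}$ pairs.

A nonempty allocation is a single cycle. It serves either all or none of a gadget's own pairs; in the first case we say that it *visits* the gadget. Recipient $v_i$ gets a half-compatible kidney exactly when child $i$ is visited.

Put $K=2(D+1)\ln m$. Independently in each gadget above depth $D$, choose $k\in\{0,\dots,m/2\}$ with probability $P(k)$ proportional to $e^{Kk/m}$. Let a uniformly random set of $k$ of its own recipients refuse. Then

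$$P(0)\le m^{-D-1},\qquad P(k)-P(k-1)\le\frac Km\,P(k).$$

At least half of each such gadget's recipients consent, so always $\mathrm{OPT}\ge m(m/2)^D$.

Fix one of these gadgets and the reports of all pairs other than its own. Let $q(Y)$ be the probability that it is visited when $Y$ is its set of refusers. Let $q_k$ be the average over $|Y|=k$.

Child $i$ is never visited if $i\in Y$. Otherwise, by (1), it is visited with probability at most $q(Y)-q(Y\cup\{i\})$. In particular $q_k\ge q_{k+1}$. Summation by parts bounds the expected number of visited children by

$$m\sum_{k=0}^{m/2}P(k)(q_k-q_{k+1})\le mP(0)+K\sum_{k=0}^{m/2}P(k)\,q_k .$$

Let $A_d$ be the expected number of visited gadgets at depth $d$. Summing over the $m^d$ gadgets at that depth gives $A_{d+1}\le KA_d+1$. Since $A_0\le1$, we get $A_d\le(K+1)^d$.

The expected number of transplants is thus at most $m(D+1)(K+1)^D$, and the ratio is at least

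$$\frac{m^D}{(D+1)(2K+2)^D}.$$

Choose $D$ with $1/(D+1)<\epsilon$, and let $m$ be the largest even number with $2m^{D+1}\le n$. The ratio is then at least $n^{D/(D+1)-o(1)}$. ∎

## 7 Limitations and Ethical Implications

For general compatibility graphs in SBM, a factor $\log n$ separates our bounds. Theorem 2 uses long exchanges and takes compatibility as verified. We have not shown that its guarantee survives a cap on cycle length, or recipients who can also reject individual compatible donors.

The mechanism deliberately forgoes transplants, and its constants are large. It establishes what is achievable in the worst case and is not a proposal for clinical use. The lower bounds also concern constructed markets. They show that a program which respects refusals cannot guarantee both near-optimal use of suppressants and that patients never lose by consenting.

## References

- Andersson, T., and Kratz, J. 2020. Pairwise kidney exchange over the blood group barrier. *Review of Economic Studies* 87:1091–1133.
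- Ashlagi, I.; Fischer, F.; Kash, I. A.; and Procaccia, A. D. 2015. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior* 91.
- Awerbuch, B.; Azar, Y.; and Plotkin, S. 1993. Throughput-competitive on-line routing. In *FOCS*.
- Aziz, H.; Cseh, Á.; Dickerson, J. P.; and McElfresh, D. C. 2021. Optimal kidney exchange with immunosuppressants. In *AAAI*. arXiv:2103.02253.
- Calinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2007. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*.
- Delorme, M.; Liu, W.; and Manlove, D. Mathematical models and exact algorithms for kidney exchange problems with immunosuppressants. *INFORMS Journal on Computing*. doi:10.1287/ijoc.2024.1071.
- Du, Y. 2026. Bipartite exact matching in P. arXiv:2604.01571.
- Emek, Y., and Shpiro, M.-E. 2024. Barter exchange with bounded trading cycles. arXiv:2410.06683.
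- Hatfield, J. W. 2005. Pairwise kidney exchange: Comment. *Journal of Economic Theory* 125.
- Heo, E. J.; Hong, S.; and Chun, Y. 2020. Kidney exchange with immunosuppressants. *Economic Theory*.
- Krysta, P.; Manlove, D.; Rastegari, B.; and Zhang, J. 2014. Size versus truthfulness in the house allocation problem. In *EC*. arXiv:1404.5245.
- Lavi, R., and Swamy, C. 2011. Truthful and near-optimal mechanism design via linear programming. *Journal of the ACM* 58.
- Megiddo, N. 1974. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7.
- Nissim, K.; Smorodinsky, R.; and Tennenholtz, M. 2012. Approximately optimal mechanism design via differential privacy. In *ITCS*.
- Rheinboldt, W. C. 1970. On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. *Journal of Mathematical Analysis and Applications* 32.
- Roth, A. E.; Sönmez, T.; and Ünver, M. U. 2005. Pairwise kidney exchange. *Journal of Economic Theory* 125.
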